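# A short proof of the condition number bound for the reduced augmented equation in nondegenerate second order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Toh proved that their reduced augmented matrix has a bounded condition number along the central path of a second order cone program, provided that the optimal solution is strictly complementary and primal and dual nondegenerate. We give a simpler, self-contained proof. One identity compares the Nesterov-Todd scaling with the arrow matrices of the iterates, and one estimate of a quadratic form then gives the bound. The proof covers all iterates that converge within a wide neighborhood of the central path. For such iterates, it also shows that primal and dual nondegeneracy suffice, without strict complementarity, if the spectrum of the scaling is split at a fixed threshold.

**Keywords:** second order cone programming, reduced augmented equation, Nesterov-Todd scaling, condition number, nondegeneracy

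## 1 Introduction

In second order cone programming (SOCP), a linear function is minimized over an affine slice of a product of Lorentz cones; see [1] for a survey. Interior-point methods for SOCP usually obtain their search directions from a Schur complement equation, whose condition number can grow without bound near a solution. Cai and Toh [5] replaced it by a reduced augmented equation (RAE), which stays well conditioned under suitable assumptions. The purpose of this paper is to give a simple proof of that fact.

We write a vector of $\mathbb R^d$ as $u=[u^0;\bar u]$, and put $e=[1;0]$, $J=\operatorname{diag}(1,-I)$ and $\lambda(u)=u^0-\|\bar u\|$. The second order cone is $\{u:\lambda(u)\ge0\}$, and on it we set $\gamma(u)=\sqrt{u^TJu}$. The case $d=1$ is allowed. The arrow matrix of $u$ is

$$
\mathbf{aw}(u)=\begin{bmatrix}u^0&\bar u^T\\ \bar u&u^0I\end{bmatrix}=ue^T+eu^T-(u^TJe)J. \tag{1}
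$$

All norms are 2-norms, $\kappa$ denotes the condition number, and $\preceq$ is the positive semidefinite order. We use two textbook facts about symmetric matrices $P\preceq R$. The $j$th smallest eigenvalue of $P$ is at most that of $R$ (Weyl's inequality), and $R^{-1}\preceq P^{-1}$ if $P\succ0$.

Let $K=K_1\times\cdots\times K_N\subset\mathbb R^n$, where $K_i$ is the second order cone in $\mathbb R^{n_i}$. The primal and dual problems are

$$
\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\in K\}. \tag{2}
$$

As in [5], $A\in\mathbb R^{m\times n}$ has full row rank and both problems are strictly feasible. For $x,z\in\operatorname{int}K$ with blocks $x_i,z_i$, we put

$$
\mu=x^Tz/N,\qquad X=\operatorname{diag}(\mathbf{aw}(x_i)),\qquad Z=\operatorname{diag}(\mathbf{aw}(z_i)).
$$

On the central path, $\mathbf{aw}(x_i)z_i=\mu e$ for every $i$.

Theorem 5.2 of [5] states that the RAE has a bounded condition number as $\mu\downarrow0$, under strict complementarity and primal and dual nondegeneracy. Its proof, the only one we know of, has four ingredients:

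- the explicit eigenvalue decomposition of the squared Nesterov-Todd (NT) scaling matrix $F^2$;
- the orders of these eigenvalues on the central path, following Goldfarb and Scheinberg [8];
- two rank theorems of Alizadeh and Goldfarb [1], carried over from the solution to the eigenvectors at nearby iterates;
- a formula for the inverse of a block matrix, with estimates of its blocks.

A similar reduction for semidefinite programming is due to Toh [13]. Eigenvalue bounds for interior-point systems in quadratic programming are given in [9, 12]. For a different SOCP Newton system, bounds that depend on $\mu$ are given in [3].

Our proof rests instead on the inequalities

$$
C^{-1}Z\preceq F^2\preceq CX^{-1}, \tag{3}
$$

with $C$ independent of $\mu$. Unlike $F^2$, the matrices $X$ and $Z$ converge, and nondegeneracy is a statement about the kernels of their limits. So we never have to compute an eigenvector of $F^2$, follow an eigenspace to its limit, or invert a block matrix. No lemma of [5] and no rank theorem is used.

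Several of our tools are known. The identity behind (3) is an instance of the transformation rule for the quadratic representation of a Jordan algebra [7]. The Lorentz property (8) of the scaling and the eigenstructure of arrow matrices are standard [1, 11], and we reprove what we need. Testing a saddle point matrix against a vector with one sign reversed is also standard [4], and our use of it resembles the energy estimates in [9]. Nondegeneracy is known to suffice without strict complementarity for a different object, the generalized Jacobian of the nonsmooth optimality system [6, 10].

Section 2 defines the RAE and states the assumptions. Section 3 proves (3) and relates the arrow matrices to nondegeneracy. Section 4 bounds the condition number, and section 5 concludes.

## 2 The reduced augmented equation

The NT scaling matrix is $F=\operatorname{diag}(F_1,\dots,F_N)$, where

$$
\omega_i=\sqrt{\frac{\gamma(z_i)}{\gamma(x_i)}},\qquad
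f_i=\frac{\omega_i^{-1}z_i+\omega_iJx_i}{\sqrt{2\big(\gamma(x_i)\gamma(z_i)+x_i^Tz_i\big)}},\qquad
F_i=\omega_i\left(\frac{(e+f_i)(e+f_i)^T}{1+f_i^0}-J\right). \tag{4}
$$

This is formula (7) of [5] in compact form. By construction, $f_i\in K_i$, $\gamma(f_i)=1$, $F_ie=\omega_if_i$, and

$$
Fx=F^{-1}z=:v,\qquad\text{so that}\qquad \|v_i\|^2=x_i^Tz_i\le N\mu. \tag{5}
$$

Write $F^2=Q\operatorname{diag}(D_1,\bar D_1)Q^T$, where $Q=[Q_1,\bar Q_1]$ is orthogonal and $D_1,\bar D_1$ are diagonal. The matrix $D_1$ holds the eigenvalues regarded as small, and either part may be empty. With $S_1=I+D_1$, the coefficient matrix of the RAE is

$$
\mathcal B=\begin{bmatrix}\widetilde M&AQ_1S_1^{-1/2}\\ S_1^{-1/2}Q_1^TA^T&-D_1\end{bmatrix},
\qquad
\widetilde M=AQ\operatorname{diag}(S_1^{-1},\bar D_1^{-1})Q^TA^T=A(F^2+Q_1Q_1^T)^{-1}A^T. \tag{6}
$$

This is the matrix in (24) of [5], with the choice $E_1=I$ made throughout that paper.

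Let $(x^*,y^*,z^*)$ be an optimal solution of (2), and let $X^*,Z^*$ be its arrow matrices. The following assumption is in force from now on.

**Assumption 2.1** *The iterates $x,z\in\operatorname{int}K$ converge to $x^*,z^*$, and there is a constant $\theta>0$ such that $\lambda(v_i)\ge\theta\sqrt\mu$ for all $i$.*

The iterates need not be feasible. All estimates refer to sufficiently late iterates, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on the iterate.

**Remark 2.1** The inequality in Assumption 2.1 describes the usual wide neighborhood of the central path. The analysis in [5, section 3.2] is carried out on the path itself, where the inequality holds with $\theta=1$. Indeed, $\mathbf{aw}(x_i)z_i=\mu e$ gives $z_i=\mu Jx_i/\gamma(x_i)^2$. Hence $\gamma(x_i)\gamma(z_i)=x_i^Tz_i=\mu$ and $z_i=\omega_i^2Jx_i$. Then (4) gives $F_ie=z_i/\sqrt\mu$, that is, $v_i=\sqrt\mu\,e$.

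Finally, we recall the definitions from [1, 2]. For $u\in K_i$, the tangent space $T_u$ is $\mathbb R^{n_i}$ if $u$ is interior, $(Ju)^\perp$ if $u$ is a nonzero boundary point, and $\{0\}$ if $u=0$. For $u\in K$, it is the product of the tangent spaces of the blocks. The solution is

- *primal nondegenerate* if $T_{x^*}+\ker A=\mathbb R^n$;
- *dual nondegenerate* if $T_{z^*}+\operatorname{range}A^T=\mathbb R^n$;
- *strictly complementary* if $\gamma(x_i^*)+\|z_i^*\|>0$ and $\gamma(z_i^*)+\|x_i^*\|>0$ for all $i$.

## 3 Arrow matrices and the scaling matrix

### 3.1 Nondegeneracy in terms of $X^*$ and $Z^*$

**Lemma 3.1** *For $u\in K_i$, we have $\mathbf{aw}(u)\succeq0$ and $\ker\mathbf{aw}(u)=T_u^\perp$. Primal nondegeneracy implies $AX^*A^T\succ0$, and dual nondegeneracy implies $Z^*+A^TA\succ0$.*

**Proof.** The first claim is clear for $u=0$. For $u\ne0$, completing the square gives

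$$
h^T\mathbf{aw}(u)h=u^0\Big\|\bar h+\frac{h^0}{u^0}\bar u\Big\|^2+\frac{\gamma(u)^2}{u^0}(h^0)^2 .
$$

If $\gamma(u)>0$, this vanishes only at $h=0$. If $\gamma(u)=0$, it vanishes exactly on the multiples of $Ju$. This proves the first claim.

On taking orthogonal complements, the two nondegeneracy conditions become $\ker X^*\cap\operatorname{range}A^T=\{0\}$ and $\ker Z^*\cap\ker A=\{0\}$. Since $X^*,Z^*\succeq0$ and $A^T$ is injective, the second claim follows. □

### 3.2 Comparison of $F^2$ with $X$ and $Z$

For $u,p\in K_i$, we have $u^Tp\ge u^0p^0-\|\bar u\|\|\bar p\|\ge\lambda(u)p^0$. Therefore

$$
\lambda(u)\,\|p\|\le\sqrt2\,u^Tp. \tag{7}
$$

**Lemma 3.2** *(a) There is a constant $C$ such that $Z\preceq CF^2$ and $F^2+I\preceq CX^{-1}$.*

*(b) For each $i$, $\|F_i^2\|=O\big((z_i^0)^2/\mu\big)$ and $\|F_i^{-2}\|=O\big((x_i^0)^2/\mu\big)$.*

**Proof.** We work in one block and drop the index $i$. The vector $g=e+f$ satisfies $g^TJg=2(1+f^0)$. So $FJ/\omega=2gg^TJ/(g^TJg)-I$, whose square is $I$. That is,

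$$
FJF=\omega^2J. \tag{8}
$$

Let $p=Fe=\omega f$. Multiplying (1) by $F$ on both sides and using (8), we obtain

$$
F\,\mathbf{aw}(u)\,F=(Fu)p^T+p(Fu)^T-\big((Fu)^TJp\big)J,
\qquad\text{so}\qquad
\|F\,\mathbf{aw}(u)\,F\|\le3\|Fu\|\|p\|. \tag{9}
$$

The vector $p$ lies in the cone, and $v^Tp=e^TFv=z^0$. Hence (7) and Assumption 2.1 give $\|p\|\le\sqrt2\,z^0/(\theta\sqrt\mu)$. Taking $u=x$ and $u=e$ in (9) now yields

$$
\|FXF\|\le3\|v\|\|p\|=O(1),\qquad \|F^2\|\le3\|p\|^2=O\big((z^0)^2/\mu\big).
$$

By (8), we also have $F^{-1}JF^{-1}=\omega^{-2}J$, and $F^{-1}e=\omega^{-1}Jf$ lies in the cone. The same argument therefore applies to $F^{-1}$, with $x$ and $z$ interchanged. It gives

$$
\|F^{-1}ZF^{-1}\|=O(1),\qquad \|F^{-2}\|=O\big((x^0)^2/\mu\big).
$$

This proves (b). The two $O(1)$ bounds say that $F^2\preceq O(1)X^{-1}$ and $Z\preceq O(1)F^2$. Since $X$ is bounded, $I\preceq O(1)X^{-1}$ as well, and (a) follows. □

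**Remark 3.1** On the central path, $v_i=\sqrt\mu\,e$ and $F_ie=z_i/\sqrt\mu$. In that case (9) with $u=x_i$ is simply the identity $FXF=Z$.

### 3.3 The small eigenvalues of $F^2$

The partition in [5] places the eigenvalues of order $\Theta(\mu)$ in $D_1$. The next lemma shows that the others stay away from 0. This is the only place where strict complementarity is used.

**Lemma 3.3** *Suppose that the solution is strictly complementary, and let $k=\dim\ker Z^*$. Then the $k$ smallest eigenvalues of $F^2$ are $\Theta(\mu)$, and the rest are bounded away from 0.*

**Proof.** Since $Z\preceq CF^2$ and $Z\to Z^*$, Weyl's inequality shows that the $n-k$ largest eigenvalues of $F^2$ are bounded away from 0. Since $\|F^{-2}\|=O(1/\mu)$, every eigenvalue is at least a positive constant times $\mu$. It remains to find, in each $F_i^2$, $k_i=\dim\ker\mathbf{aw}(z_i^*)$ eigenvalues that are $O(\mu)$.

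- If $z_i^*$ is interior, then $k_i=0$.
- If $z_i^*$ is a nonzero boundary point, then $k_i=1$ and $x_i^*\ne0$. By (5), the Rayleigh quotient of $F_i^2$ at $x_i$ is $x_i^Tz_i/\|x_i\|^2=O(\mu)$.
- If $z_i^*=0$, then $k_i=n_i$ and $x_i^*$ is interior. By (7), $\|z_i\|\le\sqrt2\,x_i^Tz_i/\lambda(x_i)=O(\mu)$, so $\|F_i^2\|=O(\mu)$ by Lemma 3.2(b). □

## 4 Conditioning of $\mathcal B$

**Theorem 4.1** *Let Assumption 2.1 hold, and suppose that the partition satisfies $\|D_1\|=O(1)$ and $\|\bar D_1^{-1}\|=O(1)$. Then $\|\mathcal B\|=O(1)$. If the solution is primal and dual nondegenerate, then also $\|\mathcal B^{-1}\|=O(1)$.*

**Proof.** Since $S_1\succeq I$, it follows from (6) that

$$
\|\mathcal B\|\le\max(1,\|\bar D_1^{-1}\|)\|A\|^2+\|A\|+\|D_1\|=O(1).
$$

Now assume nondegeneracy. Lemma 3.2(a) gives $F^2+Q_1Q_1^T\preceq CX^{-1}$, and hence $\widetilde M\succeq C^{-1}AXA^T$. It also gives $F^2+A^TA\succeq C^{-1}Z+A^TA$. By Lemma 3.1, both right-hand sides have positive definite limits. So there is a constant $\delta>0$ such that

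$$
\widetilde M\succeq\delta I,\qquad F^2+A^TA\succeq\delta I. \tag{10}
$$

Let $[s;w]$ be any unit vector, partitioned like $\mathcal B$. Put $\varepsilon=\|\mathcal B[s;w]\|=O(1)$ and $u=Q_1S_1^{-1/2}w$. Then

$$
u^TF^2u=w^TS_1^{-1}D_1w\le w^TD_1w,\qquad \|w\|^2=\|u\|^2+u^TF^2u.
$$

The off-diagonal blocks cancel when $\mathcal B[s;w]$ is multiplied by $[s;-w]^T$, so

$$
s^T\widetilde Ms+u^TF^2u\le s^T\widetilde Ms+w^TD_1w=[s;-w]^T\mathcal B[s;w]\le\varepsilon .
$$

By (10), $\|s\|^2=O(\varepsilon)$. The first block of $\mathcal B[s;w]$ is $\widetilde Ms+Au$, so $\|Au\|^2\le(\varepsilon+\|\widetilde M\|\|s\|)^2=O(\varepsilon)$. By (10) again, $\delta\|u\|^2\le u^TF^2u+\|Au\|^2=O(\varepsilon)$. Altogether,

$$
1=\|s\|^2+\|u\|^2+u^TF^2u=O(\varepsilon),
$$

with a constant independent of $[s;w]$. Thus the smallest singular value of $\mathcal B$ is bounded away from 0. □

Part (a) of the next theorem is Theorem 5.2 of [5], extended to the wide neighborhood.

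**Theorem 4.2** *Let Assumption 2.1 hold, and let the solution be primal and dual nondegenerate. Then $\kappa(\mathcal B)$ remains bounded as $\mu\downarrow0$ in each of the following cases.*

*(a) The solution is strictly complementary, and $D_1$ contains exactly the eigenvalues of $F^2$ of order $\Theta(\mu)$.*

*(b) $D_1$ contains exactly the eigenvalues of $F^2$ below a fixed threshold $\tau>0$.*

**Proof.** The partition satisfies the hypothesis of Theorem 4.1, by Lemma 3.3 in case (a) and by definition in case (b). □

**Remark 4.1** (a) The bound on $\|\mathcal B\|$ in Theorem 4.1 does not use nondegeneracy. Together with Lemma 3.3, it also gives Theorem 5.1 of [5].

(b) A fixed threshold, $\tau=10^{-3}$, is what the implementation in [5, section 7.4] applies once $F^2$ is ill-conditioned. Theorem 4.2(b) covers this splitting without strict complementarity.

**Remark 4.2** The centrality condition cannot simply be omitted, either here or in [5]. Take one cone of dimension 3, with $A=[1,0,0]$, $b=1$ and $c=[1;-1;0]$. As $t\downarrow0$, the strictly feasible points

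$$
x=[1;1-t;0],\qquad y=-t^3,\qquad z=[1+t^3;-1;0]
$$

converge to a strictly complementary, primal and dual nondegenerate solution. Here $\mu=t+t^3$ and $\omega^2=t\sqrt{(2+t^3)/(2-t)}=\Theta(\mu)$, so both partitions of Theorem 4.2 place $\omega^2$ in $D_1$.

The vector $h=[0;0;1]$ satisfies $F^2h=\omega^2h$ and $Ah=0$. Hence $[0;Q_1^Th]$ is an eigenvector of $\mathcal B$ with eigenvalue $-\omega^2$. On the other hand, the Cauchy-Schwarz inequality gives

$$
\|\mathcal B\|\ge\widetilde M\ge e^T(F^2+I)^{-1}e\ge\frac{(e^Tx)^2}{\mu+\|x\|^2}\longrightarrow\frac12 .
$$

Therefore $\kappa(\mathcal B)\to\infty$.

## 5 Conclusion

For iterates that converge within a wide neighborhood of the central path, identity (9) places $F^2$ between constant multiples of $Z$ and $X^{-1}$. Primal and dual nondegeneracy turn this comparison into the lower bounds (10), and these bound the condition number of the reduced augmented matrix. Strict complementarity is used only to separate the eigenvalues of order $\Theta(\mu)$ from the rest, so it is unnecessary when the spectrum is split at a fixed threshold.
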